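# A short proof of the uniform consistency rate for the conditional density in the censored single functional index model

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Kadiri, Meghnafi and Rabhi stated an almost complete rate for a Kaplan–Meier weighted kernel estimator of the conditional density, uniformly in the index, the functional covariate and the response. We obtain this rate for i.i.d. data from one Chernoff bound and one martingale, and we remove from it the entropy of the set of covariates. Four conditions must be added to the printed statement. Three of them concern the range of the Hölder condition, the mean of the kernel and the size of the censoring weights, and the original proof uses them tacitly. The fourth is a tail condition, which holds for bounded and for Gaussian covariates. Counterexamples show that the printed statement is false if any one of the four is omitted.

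**Key-Words:**

- *Conditional density; Single functional index; Kaplan–Meier weights; Almost complete convergence; Small ball probability.*

**AMS Subject Classification:**

- 62G07, 62G20, 62N01.

## 1. Introduction

Kernel methods are a standard way to relate a scalar response to a random curve; see Ferraty and Vieu [12]. In the single functional index model of Ferraty *et al.* [11], the curve acts through one projection. The direction of that projection is usually unknown, so one needs rates that hold uniformly over a set of directions.

Ferraty *et al.* [10] obtained uniform rates for functional kernel estimators under entropy conditions, and Attaoui *et al.* [2] treated the conditional density in the single index model. Under right censoring, Bouaziz and Lopez [4] studied a finite dimensional index, and Attaoui *et al.* [1] studied regression with a functional index. Our subject is the main result of Kadiri, Meghnafi and Rabhi [16, Theorem 3.1]. Its proof follows the scheme of [10]. It covers three parameter sets, splits the centred numerator into seven terms, and treats the denominator separately. Censoring is handled by a law of the iterated logarithm for the Kaplan–Meier estimator.

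For vector covariates, empirical process theory offers another route; see Einmahl and Mason [8], Maillot and Viallon [17] and Escanciano [9]. It relies on Talagrand's inequality or on maximal inequalities for classes of functions. Goldberg [15] derived exponential bounds for Kaplan–Meier weighted sums from the inequality of Bitouzé *et al.* [3], assuming a positive probability of being at risk at the end of the study.

The proof given here needs none of these results. It rests on two observations.

1. The estimator depends on $x$ only through the number $\langle x,\theta\rangle$, so we round this number instead of covering a set of curves. A single envelope then bounds all rounding errors, in the numerator and the denominator, for sample means and expectations alike.
2. The relative error of a Kaplan–Meier weight is controlled by an integral of $1/R$, where $R$ is the number of individuals at risk. Summing over the sample cancels $R$. No lower bound on the size of the risk set is therefore needed.

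The tools are classical. The envelope is a bracketing argument at a single scale [18, Section 2.4], and indexing by the value of the projection appears in [9]. Exponential martingales of counting processes are found in Brémaud [5], and were recently used for Kaplan–Meier confidence bounds by Cui and Papanicolaou [6]. The telescoping bound (4.4) is a form of Efron's redistribution to the right [7].

Read literally, [16, Theorem 3.1] is false, so its hypotheses must be completed before it can be proved. Section 2 does this and deduces the theorem from three lemmas. Section 3 shows that none of the added conditions can be deleted; it plays no part in the proof. The lemmas are proved in Section 4.

### 1.1. The functional nonparametric framework

Let $(X_i,T_i,C_i)$, $1\le i\le n$, be independent copies of $(X,T,C)$. The covariate $X$ takes values in a separable Hilbert space $\mathcal H$. The lifetime $T$ and the censoring time $C$ are nonnegative, and $C$ is independent of $(X,T)$ with continuous survival function $\bar G$. One observes $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1_{\{T_i\le C_i\}}$.

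Let $f(\theta,\cdot,x)$ be the conditional density of $T$ given $\langle X,\theta\rangle=\langle x,\theta\rangle$. The $Y_i$ are almost surely distinct. The Kaplan–Meier estimator of $\bar G$ is

$$
\bar G_n(s)=\prod_{j:\,Y_{(j)}\le s}\Big(1-\frac{1-\delta_{(j)}}{n-j+1}\Big)\quad\text{for } s\le Y_{(n)},
$$

and $\bar G_n(s)=0$ for $s>Y_{(n)}$. Put $\widehat w_i=\delta_i/\bar G_n(Y_i)$, with $0/0=0$. For kernels $K,H$ and bandwidths $h_K,h_H\to0$, the estimator of [16] is

$$
\widehat f(\theta,t,x)=\frac{\sum_{i=1}^n\widehat w_i\,K\big(\langle x-X_i,\theta\rangle/h_K\big)\,H\big((t-Y_i)/h_H\big)}{h_H\sum_{i=1}^nK\big(\langle x-X_i,\theta\rangle/h_K\big)} .
$$

The triple $z=(\theta,t,x)$ ranges over $\mathcal Z=\Theta_{\mathcal H}\times\mathcal S_{\mathbb R}\times\mathcal S_{\mathcal H}$, where $\Theta_{\mathcal H},\mathcal S_{\mathcal H}\subset\mathcal H$ are bounded and $\mathcal S_{\mathbb R}\subset\mathbb R^+$ is compact. Let $d_n^\Theta$ and $d_n^{\mathcal S}$ be the least numbers of open balls of $\mathcal H$ of radius $r_n$ that cover $\Theta_{\mathcal H}$ and $\mathcal S_{\mathcal H}$.

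The symbols $\lesssim$, $\asymp$ and $\mathcal O$ refer to large $n$, with deterministic constants that depend on neither $n$ nor $z$. We write $\xi_n=\mathcal O_{a.co.}(u_n)$ if $|\xi_n|\lesssim u_n$ outside events of summable probabilities.

## 2. Asymptotic study

### 2.1. Hypotheses

We keep the labels of [16] for its hypotheses, and write $m_n=h_H\phi(h_K)$.

**(H3)** $H$ is a bounded Lipschitz probability density with $\int|v|^{b_2}H(v)\,dv<\infty$.

**(A1)** $\mathbb P(0<|\langle x-X,\theta\rangle|<h)\asymp\phi(h)>0$, uniformly in $\theta\in\Theta_{\mathcal H}$, $x\in\mathcal S_{\mathcal H}$ and $h>0$. The function $\phi$ is differentiable, and $\phi'$ is bounded above near $0$.

**(A2)** $K$ is nonnegative and Lipschitz on $\mathbb R$, has support $[-1,1]$, and is positive on $(0,1)$.

**(A3)** For some $b_1,b_2>0$ and all $(\theta,t,x),(\theta,s,x')\in\mathcal Z$,
$$|f(\theta,s,x')-f(\theta,t,x)|\lesssim\|x-x'\|^{b_1}+|s-t|^{b_2}.$$

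**(A4)** $n^\nu h_H\to\infty$ for some $\nu\in(0,1)$, and $r_n=\mathcal O(\log n/n)$. For some $\beta>1$ and $\gamma\ge0$, the entropy $L_n=\log d_n^{\mathcal S}+\log d_n^\Theta$ satisfies
$$
\frac{(\log n)^2}{nm_n}<L_n<\frac{nm_n}{\log n},\qquad\sum_n n^{(3\gamma+1)/2}e^{(1-\beta)L_n}<\infty .
$$

The four supplementary conditions follow. In the last one, $\varepsilon_n$ is the stochastic rate to be established.

**(B1)** There is $\eta_0>0$ such that, for $(\theta,t,x)\in\mathcal Z$,
$$|f(\theta,s,x')-f(\theta,t,x)|\lesssim|\langle x-x',\theta\rangle|^{b_1}+|s-t|^{b_2}$$
whenever $|\langle x-x',\theta\rangle|<\eta_0$ and $s\in\mathbb R$. If $H$ has compact support, this is required only for $|s-t|<\eta_0$.

**(B2)** $\mathbb EK(\langle x-X,\theta\rangle/h_K)\gtrsim\mathbb P(|\langle x-X,\theta\rangle|<h_K)$ on $\Theta_{\mathcal H}\times\mathcal S_{\mathcal H}$.

**(B3)** There is $\tau>0$ with $\bar G(\tau)>0$ such that, for large $n$, almost surely,
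$$\mathbf 1_{\{T>\tau\}}\sup_{t\in\mathcal S_{\mathbb R}}H\big((t-T)/h_H\big)\le 1/n .$$

**(B4)** $\mathbb P\big(r_n\|X\|>\phi(h_K)\varepsilon_n\big)\lesssim m_n\varepsilon_n$.

**• Comments on the hypotheses**

Condition (B1) is the form in which the Hölder condition is applied in the bias calculation [16, proof of Lemma 2.2]. It holds if $\inf\|\theta\|>0$ and the inequality in (A3) extends to the values of $s$ above and to all $x'$ within a fixed distance of $x$. To see this, replace $x'$ by $x+\langle x'-x,\theta\rangle\theta/\|\theta\|^2$, which has the same projection.

Condition (B2) justifies the replacement of $\mathbb EK$ by $\phi(h_K)$ in [16, proofs of Lemmas 2.1 and 3.3]. It holds, for instance, if $K>0$ on $(-1,1)$ and $\phi(2h)\lesssim\phi(h)$.

The same proofs bound $1/\bar G(Y_i)$ by a constant. Condition (B3) asks for this only where the kernel is not negligible. It holds for every $H$ if $T\le\tau$ almost surely. It holds for every law of $T$ if $\max\mathcal S_{\mathbb R}<\tau$ and either $H$ has compact support, or $H$ is Gaussian and $h_H^2\log n\to0$.

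Condition (B4) controls the change in $\langle X,\theta\rangle$ when $\theta$ moves by $r_n$. For any law of $X$ it holds once $r_n$ is small enough. Corollary 2.1 shows that it follows from (A4) when $X$ is bounded or Gaussian.

### 2.2. Uniform almost complete rate of convergence

**Theorem 2.1.** *Assume (H3), (A1), (A2) and (B1)–(B4), where $0<\varepsilon_n\to0$ and*

$$\log(nd_n^\Theta)\lesssim nm_n\varepsilon_n^2. \tag{2.1}$$

*Then, outside an event of probability $\mathcal O(n^{-2})$,*

$$\sup_{z\in\mathcal Z}|\widehat f(z)-f(z)|\lesssim \rho_n:=h_K^{b_1}+h_H^{b_2}+\varepsilon_n .$$

The covering number $d_n^{\mathcal S}$ does not occur in this statement. The rate of [16, Theorem 3.1] is a special case.

**Corollary 2.1.** *Assume (H3), (A1)–(A4) and (B1)–(B4), with $\varepsilon_n^2=L_n/(nm_n)$. Then*

$$
\sup_{\theta\in\Theta_{\mathcal H}}\sup_{x\in\mathcal S_{\mathcal H}}\sup_{t\in\mathcal S_{\mathbb R}}|\widehat f(\theta,t,x)-f(\theta,t,x)|
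=\mathcal O\big(h_K^{b_1}+h_H^{b_2}\big)+\mathcal O_{a.co.}\left(\sqrt{\frac{\log d_n^{\mathcal S}+\log d_n^\Theta}{nh_H\phi(h_K)}}\right). \tag{2.2}
$$

*Here (B4) is automatic if $\mathbb Ee^{c\|X\|^2}<\infty$ for some $c>0$, in particular if $X$ is bounded or Gaussian.*

**Proof of Corollary 2.1:** By (A4), $\varepsilon_n^2<1/\log n$. The terms of the series in (A4) tend to zero, so $\log n\lesssim L_n$. Thus (2.1) holds and Theorem 2.1 applies.

For the last assertion, $r_n\lesssim\log n/n\lesssim m_n\varepsilon_n^2$ gives
$$\frac{\phi(h_K)\varepsilon_n}{r_n}\gtrsim \frac1{h_H\varepsilon_n}\ge\frac{\sqrt{\log n}}{h_H} .$$
Since $h_H\to0$, Markov's inequality shows that the probability in (B4) is $\mathcal O(1/n)$, and $1/n\lesssim m_n\varepsilon_n$. $\square$

To prove the theorem, we drop the index $n$ from $m_n,\varepsilon_n,\rho_n$. By (A1), $\phi(0+)=0$ and hence $\phi(h)\lesssim h$ near $0$. With (2.1), this gives for large $n$

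$$
\frac1n\le m\varepsilon\le\eta:=\phi(h_K)\varepsilon\lesssim h_K\varepsilon,\qquad\frac1{nh_H}\le\varepsilon. \tag{2.3}
$$

For a generic observation $(X,Y,\delta)$, define

$$
w=\frac{\delta\mathbf 1_{\{Y\le\tau\}}}{\bar G(Y)},\qquad K_z=K\Big(\frac{\langle x-X,\theta\rangle}{h_K}\Big),\qquad Q_z=wH\Big(\frac{t-Y}{h_H}\Big),
$$

$$N_z=K_zQ_z,\qquad D_z=h_HK_z,\qquad\mu_z=\mathbb ED_z .$$

These quantities are nonnegative and uniformly bounded, and $\mu_z\gtrsim m$ by (A1) and (B2). Let $w_i$ be the value of $w$ for observation $i$, and let $\mathbb P_n$ denote the sample mean. We use three lemmas, each under the hypotheses of Theorem 2.1.

**Lemma 2.1.** *The function $f$ is bounded on $\mathcal Z$, and*
$$\mathbb E[Q_z\mid\langle X,\theta\rangle]=h_H\{f(z)+\mathcal O(\rho)\}\quad\text{on }\{|\langle x-X,\theta\rangle|\le2h_K\}.$$
*Consequently $\mathbb EN_z=\mu_z\{f(z)+\mathcal O(\rho)\}$.*

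**Lemma 2.2.** *Outside an event of probability $\mathcal O(n^{-2})$, for all $z\in\mathcal Z$,*
$$|\mathbb P_nN_z-\mathbb EN_z|+|\mathbb P_nD_z-\mu_z|\lesssim\varepsilon\mu_z .$$

**Lemma 2.3.** *Let $k$ be an integer with $0<\log n\le k<n$. Outside an event of probability at most $2n^{-2}$,*
$$\sum_{i=1}^na_i|\widehat w_i-w_i|\lesssim\frac{\log n}{k}\sum_{i=1}^na_iw_i+k$$
*simultaneously for all $a\in[0,1]^n$ such that $\delta_ia_i\le1/n$ whenever $Y_i>\tau$. The constant depends only on $\bar G(\tau)$.*

**Proof of Theorem 2.1:** Take $k=\lceil nm\varepsilon\rceil$. By (2.1) and (2.3), $(\log n)/k\lesssim\varepsilon$ and $k/n\le2m\varepsilon$, so Lemma 2.3 applies for large $n$. Work outside the two exceptional events. Lemmas 2.1 and 2.2 give

$$\mathbb P_nN_z=\mu_z\{f(z)+\mathcal O(\rho)\},\qquad\mathbb P_nD_z=\mu_z\{1+\mathcal O(\varepsilon)\}.$$

Write $\widehat f(z)=\widehat N_z/\mathbb P_nD_z$, where $\widehat N_z$ is $\mathbb P_nN_z$ with each $w_i$ replaced by $\widehat w_i$. Let $a_i$ be the product of the two kernel values at observation $i$, divided by $\|K\|_\infty\max(1,\|H\|_\infty)$. By (B3), Lemma 2.3 applies to this vector, so

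$$|\widehat N_z-\mathbb P_nN_z|\lesssim\varepsilon\,\mathbb P_nN_z+m\varepsilon\lesssim\varepsilon\mu_z .$$

Hence, uniformly on $\mathcal Z$,

$$\widehat f(z)=\frac{f(z)+\mathcal O(\rho)}{1+\mathcal O(\varepsilon)}=f(z)+\mathcal O(\rho).\qquad\square$$

**Remark 2.1.** If $\Theta_{\mathcal H}$ is finite, then $r_n$ can be made arbitrarily small while $d_n^\Theta$ stays bounded. In that case Theorem 2.1 needs no tail condition on $X$, and one may take $\varepsilon_n^2=\log n/(nm_n)$ provided this tends to zero.

**Remark 2.2.** Suppose that the conditional mode $M_\theta(x)\in\mathcal S_{\mathbb R}$ satisfies $f(\theta,M_\theta(x),x)-f(\theta,t,x)\ge c|t-M_\theta(x)|^j$ on $\mathcal Z$, with $c>0$. Any maximiser $\widehat M_\theta(x)$ of $\widehat f(\theta,\cdot,x)$ on $\mathcal S_{\mathbb R}$ then satisfies $c|\widehat M_\theta(x)-M_\theta(x)|^j\le2\sup_{\mathcal Z}|\widehat f-f|$. Theorem 2.1 thus also gives a uniform rate for the mode.

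## 3. Counterexamples

Each example below satisfies (H3), (A1)–(A4) and three of (B1)–(B4). The rate in (2.2) tends to zero, but the uniform error does not tend to zero even in probability.

Let $\mathcal H=\ell^2$ with basis $(e_j)_{j\ge0}$, let $r_n=\log n/n$ and $b_1=b_2=1$. Let $T$ be independent of $X$ with density $f_0$, so that $f(\theta,t,x)=f_0(t)$. Unless an example says otherwise, we take:

- $K(v)=H(v)=(1-|v|)_+$ and $h_K=h_H=n^{-1/4}$;
- $f_0(t)=(1-|t-1|)_+$, $\mathcal S_{\mathbb R}=[0,2]$, and $C$ uniform on $[3,4]$, so that every $\widehat w_i$ equals $1$;
- $X=Ue_0$ with $U$ uniform on $[-3,3]$, $\Theta_{\mathcal H}=\{e_0\}$ and $\mathcal S_{\mathcal H}=\{ue_0:|u|\le1\}$.

With these choices all the hypotheses hold, with $\phi(h)=h/(1+h)$ and $L_n\asymp\log n$. "With high probability" means with probability tending to one.

**Example 3.1 (without (B1)).** Take $f_0=\mathbf 1_{[0,1]}$ and $\mathcal S_{\mathbb R}=[0,1]$. Then $f=1$ on $\mathcal Z$, so (A3) holds. But $\widehat f(e_0,1,0)\to1/2$ in probability.

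**Example 3.2 (without (B2)).** Take $U=\min(1,1/E)$ with $E$ standard exponential, and $\mathcal S_{\mathcal H}=\{ue_1:|u|\le1\}$. Then (A1) holds with $\phi(h)=e^{-1/h}$. Let $K(v)=e^{-1/(1-|v|)}$ on $(-1,1)$, let $h_H=1/\log n$, and let $1/h_K=\ell:=\log n-4\log\log n$. Then $nm_n=(\log n)^3$, so (A4) holds.

Observation $i$ has kernel weight $e^{-1-\ell/(E_i-\ell)}\mathbf 1_{\{E_i>\ell\}}$. With high probability, at most $(\log n)^5$ of the $E_i$ exceed $\ell$, the largest lies in $(\ell,\ell+5\log\log n)$, and it exceeds the second largest by at least $1/\log\log n$. The other weights then sum to at most
$$(\log n)^5\exp\{-\ell/(25(\log\log n)^3)\}=o(1)$$
times the largest weight. When $t$ is the lifetime of the observation with the largest weight, $\widehat f\ge\frac12\log n$.

**Example 3.3 (without (B3)).** Take $C$ uniform on $[0,1]$, $H(v)=(1+|v|)^{-3}$, $\mathcal S_{\mathbb R}=[0,1/2]$, $h_K=n^{-0.9}$ and $h_H=n^{-0.01}$. Put $s=1-n^{-0.4}$.

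The ratio $\bar G_n/\bar G$, stopped at $Y_{(n)}$, is a martingale of mean one on $[0,s]$ (Gill [14]). Hence $\mathbb E\bar G_n(s)\le n^{-0.4}$, and $\bar G_n(s)\le n^{-0.3}$ with high probability. Also $\mathbb P(s<T\le C,\ |U|\le1)\asymp n^{-0.8}$. So, with high probability, some $i$ has $|U_i|\le1$ and $\widehat w_i\ge n^{0.3}$, while every interval of length $2h_K$ contains $\mathcal O(n^{0.1})$ of the $U_j$. Then
$$\widehat f(e_0,1/2,U_ie_0)\gtrsim n^{0.3}h_H^2/n^{0.1}=n^{0.18}.$$

**Example 3.4 (without (B4)).** Let $J$ be a positive integer variable independent of $(U,T,C)$, with $\mathbb P(J\ge j)=j^{-1/24}$. Take
$$X=Ue_0+2^Je_J,\qquad\Theta_{\mathcal H}=\Big\{e_0+\sum_{j\ge1}\sigma_j2^{-j}e_j:\ |\sigma_j|\le1\Big\}.$$
Since $\langle X,\theta\rangle=U+\sigma_J$, the small ball probability equals $h/3$ for $h\le1$. Discretising the first $\mathcal O(\log n)$ coordinates gives $\log d_n^\Theta\lesssim(\log n)^2$. Thus (A1), (A4) and (B2) still hold.

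With high probability, those $J_i$ that are at least $n^3$ are distinct, because $\mathbb P(J=j)\le1/j$. Also with high probability, the set
$$I=\{i:\ J_i\ge n^3,\ |U_i|\le1,\ |T_i-1|\le h_H/2\}$$
has size of order $n^{5/8}$. Choose $\theta$ with $\sigma_{J_i}=-U_i$ for $i\in I$ and all other $\sigma_j=0$. Then, with high probability,
$$\widehat f(\theta,1,0)\ge\frac{|I|/(2h_H)}{|I|+\#\{i:|U_i|<h_K\}}\gtrsim n^{1/8}.$$

## 4. Proofs of technical lemmas

Both probability bounds below come from the inequality

$$e^u\le1+u+u^2\qquad(|u|\le1). \tag{4.1}$$

**Proof of Lemma 2.1:** Fix a small $h>0$. By (B1) and (H3),
$$f(z)\le\int H(v)f(\theta,t-vh,x)\,dv+\mathcal O(1)\le\|H\|_\infty/h+\mathcal O(1),$$
so $f$ is bounded on $\mathcal Z$. The independence of $C$ and (B3) give
$$\mathbb E[Q_z\mid X,T]=\mathbf 1_{\{T\le\tau\}}H\Big(\frac{t-T}{h_H}\Big)=H\Big(\frac{t-T}{h_H}\Big)+\mathcal O(1/n).$$
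Therefore
$$\mathbb E[Q_z\mid\langle X,\theta\rangle]=h_H\int H(v)f(\theta,t-vh_H,X)\,dv+\mathcal O(1/n).$$
The first formula follows from (B1), (H3) and (2.3). Multiplying it by $K_z$ and taking expectations gives the second. $\square$

**Proof of Lemma 2.2:** Assign each $\theta$ to one covering ball that contains it. Partition $\mathcal Z$ into cells according to this ball and the integers $\lfloor n\langle x,\theta\rangle\rfloor$ and $\lfloor n^2t\rfloor$. There are $\mathcal O(n^3d_n^\Theta)$ nonempty cells. In each, choose a point $z'=(\theta',t',x')$ and put

$$J_{z'}=\mathbf 1_{\{|\langle x'-X,\theta'\rangle|<h_K+3\eta\}},\qquad V_{z'}=\varepsilon J_{z'}(Q_{z'}+h_H)+\mathbf 1_{\{r_n\|X\|>\eta\}}+\frac1n .$$

• *The envelope.* Let $z$ lie in the cell of $z'$. If $r_n\|X\|\le\eta$, then
$$|\langle x-X,\theta\rangle-\langle x'-X,\theta'\rangle|\le1/n+2r_n\|X\|\le3\eta\lesssim\varepsilon h_K ,$$
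so $|K_z-K_{z'}|\lesssim\varepsilon J_{z'}$ by (A2). Moreover $|Q_z-Q_{z'}|\lesssim1/(n^2h_H)\le1/n$. If $r_n\|X\|>\eta$, we use only that the variables are bounded. In both cases,

$$|N_z-N_{z'}|+|D_z-D_{z'}|\lesssim V_{z'}. \tag{4.2}$$

The bound on $\phi'$ gives $\phi(h_K+3\eta)\le\phi(h_K)+\mathcal O(\eta)\lesssim\phi(h_K)$. Hence, by (A1) and (B2),
$$\mathbb EJ_{z'}\lesssim\mathbb P(|\langle x'-X,\theta'\rangle|<h_K)\lesssim\mathbb EK_{z'}.$$
Lemma 2.1, (B4) and (2.3) now yield $\mathbb EV_{z'}\lesssim\varepsilon\mu_{z'}$. In particular, (4.2) shows that $\mu_z=\mu_{z'}\{1+\mathcal O(\varepsilon)\}$.

• *The Chernoff bound.* Let $W$ be one of $N_{z'},D_{z'},V_{z'}$. Then $0\le W\le B$ for a constant $B$, and $\mathbb EW\lesssim\mu_{z'}$. Once $\varepsilon B\le1$, (4.1) gives $\mathbb Ee^{\pm\varepsilon(W-\mathbb EW)}\le e^{B\varepsilon^2\mathbb EW}$. By Markov's inequality and (2.1),
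$$|\mathbb P_nW-\mathbb EW|\le B\varepsilon\,\mathbb EW+\frac{5\log(nd_n^\Theta)}{n\varepsilon}\lesssim\varepsilon\mu_{z'}$$
except with probability at most $2(nd_n^\Theta)^{-5}$. Summed over the cells and the three choices of $W$, these probabilities are $\mathcal O(n^{-2})$.

Outside the union of these events, (4.2) gives, for every $z$,
$$|\mathbb P_nN_z-\mathbb EN_z|+|\mathbb P_nD_z-\mu_z|\lesssim\varepsilon\mu_{z'}+\mathbb P_nV_{z'}+\mathbb EV_{z'}\lesssim\varepsilon\mu_z.\qquad\square$$

**Proof of Lemma 2.3:** For $0\le s\le\tau$, put
$$\Lambda(s)=-\log\bar G(s),\qquad R(s)=\#\{i:Y_i\ge s\},\qquad A(s)=\#\{i:Y_i\le s,\ \delta_i=0\}.$$
We use the basic fact that, under independent censoring, $M(s)=A(s)-\int_0^sR\,d\Lambda$ is a martingale in the filtration of the observations [13, Theorem 1.3.1, with $T$ and $C$ exchanged]. We split the sample into three groups.

• *Observations with $Y_i\le\tau$ and $R(Y_i)>k$.* Define the predictable process $g=\pm k\log\frac{R}{R-1}$ on $\{R>k\}$, and $g=0$ elsewhere. On $\{R>k\}$ we have $\frac1R\le\log\frac R{R-1}\le\frac1{R-1}\le\frac2R$. Hence $|g|\le1$, and (4.1) gives
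$$R(e^g-1)\le\pm k+6k^2/R\quad\text{on }\{R>k\}.$$
The process
$$Z(s)=\exp\Big\{\int_0^sg\,dA-\int_0^s(e^g-1)R\,d\Lambda\Big\}$$
is bounded for fixed $n$ and satisfies $dZ=Z_-(e^g-1)\,dM$. It is therefore a martingale of mean one. By Doob's maximal inequality, $\sup_{s\le\tau}Z(s)\le n^2$ for both signs, except with probability at most $2n^{-2}$. We work on this event.

If $R(s)>k$, then $\int_0^sg\,dA=\mp k\log\bar G_n(s)$. Taking logarithms of $Z(s)\le n^2$ gives

$$\Big|\log\frac{\bar G(s)}{\bar G_n(s)}\Big|\le\frac{2\log n}k+6k\int_0^s\frac{d\Lambda}R\le2+6\Lambda(\tau). \tag{4.3}$$

For an observation of this group, it follows that
$$|\widehat w_i-w_i|=w_i\Big|\frac{\bar G(Y_i)}{\bar G_n(Y_i)}-1\Big|\lesssim\frac{\log n}k\,w_i+k\int_0^{Y_i}\frac{d\Lambda}R .$$
Multiply by $a_i\le1$ and sum. This gives the required bound, because $\sum_i\mathbf 1_{\{Y_i\ge s\}}=R(s)$ implies
$$\sum_{i=1}^n\int_0^{Y_i\wedge\tau}\frac{d\Lambda}R\le\Lambda(\tau).$$

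• *Observations with $Y_i\le\tau$ and $R(Y_i)\le k$.* Put $v_0=n$ and $v_j=(n-j)/\bar G_n(Y_{(j)})$ for $1\le j<n$. The product formula for $\bar G_n$ gives $\widehat w_{(j)}=v_{j-1}-v_j$ for $j<n$, and $\widehat w_{(n)}\le v_{n-1}$. Hence

$$\sum_{j>l}\widehat w_{(j)}\le v_l\qquad(0\le l<n). \tag{4.4}$$

If this group is nonempty, then $Y_{(n-k)}\le\tau$, and (4.3) at $s=Y_{(n-k)}$ gives $v_{n-k}\lesssim k$. The group therefore contributes at most $v_{n-k}+k/\bar G(\tau)\lesssim k$.

• *Observations with $Y_i>\tau$.* Here $w_i=0$ and $\delta_ia_i\le1/n$. By (4.4), these observations contribute at most $v_0/n=1\le k$. $\square$
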